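# What Miscounting Costs a Routing Service: Sharp Bounds at Traffic Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

A privacy-preserving routing service can infer travel times from the number of vehicles on each road. These counts are inexact, because some vehicles do not participate and because noise is added. Drivers who follow the service then change the traffic being counted. We ask how much travel time is lost once this feedback has settled.

For Bureau of Public Roads (BPR) delay functions of degree $d$, undercounting by a factor of at most $\rho$ multiplies total travel time by at most $\rho^{L_d}$, on every network and for every demand. The optimal exponent is $L_d=d/(d+1)$ for $d\le 8$ and $L_d=(1+\sqrt{d+1})^3/(8(d+1))$ for $d\ge 8$. Thus a network can amplify the worst error of a single road exactly when $d>8$. The loss is linear in small errors, whereas the tight bound for general approximate equilibria is a square root.

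We also find the exact first-order cost of overcounting and bound the cost of arbitrary count errors. For Laplace noise, the loss is linear when the noise stays fixed, and the square root returns when it is continually redrawn.

## 1 Introduction

Routing services need to know how congested each road is, and users would prefer not to reveal where they are. Tsao, Yang, Gopalakrishnan and Pavone [1] reconcile these goals by having users jointly publish noisy vehicle counts, which are converted into travel times. They prove that the resulting estimate is accurate on each sufficiently large road.

Accuracy on each road does not determine the cost to drivers. A small error can redirect many vehicles, which then delay everyone on their new routes. In [1] this network effect is examined by simulation. That work also assumes that the fraction of participating vehicles is uniform and known, and it leaves unknown participation for future work.

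General equilibrium theory gives a discouraging estimate. If drivers' routes are within a factor $1+\delta$ of the shortest, total travel time can rise by a fraction of about $\sqrt{d\delta}$ [2]. However, errors that come from counts have more structure. All drivers see the same report, and the count on a road is also that road's contribution to total travel time. We use this structure to remove the square root.

### 1.1 Statement of Contributions

We compare the traffic induced by inexact counts with the Wardrop equilibrium induced by exact counts.

Theorem 1 gives the optimal exponent for undercounting, for every degree $d$. For $d\le8$, which includes the standard degree $4$, it gives the exact worst case for every size of error. Theorem 2 treats overcounting, which is much cheaper for small errors: at degree $4$ its exponent is about $0.175$, compared with $0.8$.

Theorem 3 allows arbitrary errors and any delay functions of bounded elasticity. Theorem 4 applies it to Laplace noise and separates fixed noise from refreshed noise.

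### 1.2 Related Work

Private routing has been studied for fixed edge weights [3] and for populations that learn an equilibrium [4]. The count-based model and the single-road guarantee that we start from are due to [1].

The comparison of a perturbed equilibrium with the unperturbed one appears in the price of risk aversion [5] and the deviation ratio [6]. For arbitrary delay functions, these ratios grow with the network. For $\delta$-approximate equilibria, Kleer and Schäfer [7] obtain the ratio $1+\delta$ on series-parallel networks with one origin-destination pair. This implies the upper bound of Theorem 1 on those networks. Takalloo and Kwon [8] obtain $(1+\delta)^{d+1}$ under an additional condition. Wu and Möhring [9] prove continuity estimates with constants that depend on the instance.

The closest result is that of Cheng and Jiang [2]. For polynomial delays in general congestion games, they prove the tight ratio $1+\sqrt{d\delta}+O_d(\delta)$. In the setting of Theorem 1 this gives an overhead of order $\sqrt{\rho-1}$, which we improve to order $\rho-1$.

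Meir and Parkes [10, 11] study drivers who overestimate flows, and observe that moderate overestimation acts like a toll. That observation is the intuition behind Theorem 2. Their benchmark is the social optimum, so their bounds tend to the price of anarchy as the error vanishes.

Summing an inequality for each road against a variational inequality is a standard method [12]. Cheng and Jiang also make use of the condition satisfied by the exact equilibrium, as we do. To our knowledge, the inequalities for counts and the threshold at degree $8$ are new.

### 1.3 Organization

Section 2 defines the model, and Section 3 reduces the problem to a single road. Section 4 states the results. Section 5 constructs the networks that give the lower bounds, and Section 6 concludes. The upper bounds are proved in the appendices.

## 2 Model

### 2.1 Transportation Network

The network is a directed graph with a set $E$ of $m$ roads, where parallel roads are allowed. Finitely many origin-destination pairs have positive demands. A vector $y\in\mathbb R_+^m$ is a *feasible flow* if it results from splitting each demand among simple paths. Each road has a positive, non-decreasing, differentiable delay function $f_e$.

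**Definition 1 (Counts and total travel time).** Following [1], a flow $\xi$ on road $e$ gives the steady-state count $F_e(\xi):=\xi f_e(\xi)$. The travel time inferred from a count $s$ is $\tau_e(s):=f_e(F_e^{-1}(s))$. The total travel time is
$$C(y):=\sum_{e}F_e(y_e),$$
which is also the number of vehicles in the network.

**Definition 2 (Delay functions).** Let $d\ge1$ be real. The *elasticity* of $f$ at $\xi$ is $\xi f'(\xi)/f(\xi)$. A *BPR function of degree $d$* is $f(\xi)=a+b\xi^d$ with $a>0$ and $b\ge0$. Its elasticity is at most $d$. Its *size*, measured in vehicles, is $\kappa:=a(a/b)^{1/d}$, with $\kappa=\infty$ if $b=0$.

### 2.2 Reports and Equilibria

The service publishes a report $S\in\mathbb R^m_+$ and displays the travel times $\tau_e(S_e)$.

**Definition 3 (Induced equilibrium).** The *displayed excess* of a feasible flow $y$ is
$$\sigma(y,S):=\max_{y'\text{ feasible}}\ \sum_e\tau_e(S_e)(y_e-y'_e).$$
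The pair $(y,S)$ is an *induced equilibrium* if $\sigma(y,S)=0$, that is, if every driver takes a route displayed as shortest.

We write $s_e:=F_e(y_e)$ for the true counts and $z_e:=F_e^{-1}(S_e)$ for the flows that the service infers. Our hypotheses compare $S$ with $s$, the counts *after* drivers have responded. If each $S_e$ is a continuous non-decreasing function of $s_e$, an induced equilibrium exists [13].

When $S=s$ we recover a Wardrop equilibrium. Throughout, $x$ denotes such an equilibrium. All choices of $x$ have the same total travel time [13].

**Example 1 (Partial participation).** Suppose that everyone follows the public report, but only a fraction $\alpha_e\in[\alpha_{\min},\alpha_{\max}]$ of the vehicles on road $e$ is counted. The fractions may be unknown and may depend on the traffic. If the service divides its counts by $\alpha_{\max}$, then $s_e/\rho\le S_e\le s_e$ with $\rho=\alpha_{\max}/\alpha_{\min}$.

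**Remark 1 (A single road).** Where $f_e$ has elasticity $k$, the function $F_e$ has elasticity $1+k$ and $\tau_e$ has elasticity $k/(1+k)$. A count error of factor $\rho$ therefore distorts one road's travel time by a factor of at most $\rho^{d/(d+1)}$.

### 2.3 Privacy Noise

Let $Z\in\mathbb R^m$ have independent Laplace entries of scale $1/\epsilon$, and let $S_e=(s_e+Z_e)_+$. We consider two limiting regimes.

**Definition 4 (Fixed and refreshed noise).** Under *fixed noise*, $y$ is a measurable function of $Z$, and $(y,S)$ is an induced equilibrium for every $Z$. Under *refreshed noise*, $y$ is deterministic and equals $\mathbb E[Y(Z)]$, where $Y(Z)$ is a feasible flow with $\sigma(Y(Z),S)=0$.

In the first regime, traffic adapts to one draw of the noise. In the second, it averages over many draws. The second is a stochastic user equilibrium [14], and it exists by the existence theorem for nonatomic games [15].

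## 3 Methodology

Put $\Gamma:=\sum_e f_e(x_e)(y_e-x_e)$. Since $x$ is a Wardrop equilibrium, $\Gamma\ge0$. Taking $y'=x$ in Definition 3 gives
$$\sum_e\big(f_e(z_e)-f_e(x_e)\big)(y_e-x_e)\le\sigma(y,S)-\Gamma. \tag{1}$$
We drop the subscript $e$ when discussing one road.

**Lemma 1 (Reduction to one road).** Let $(y,S)$ be an induced equilibrium, $R\ge1$ and $0<q<1$. If every road satisfies
$$(1-q)\,y\left(\frac{f(y)}R-f(x)\right)\le\big(f(z)-f(x)\big)(y-x), \tag{2}$$
then $C(y)\le R\,C(x)$.

*Proof.* Summing (2) and using (1) gives $(1-q)(C(y)/R-C(x)-\Gamma)\le-\Gamma$. Hence $(1-q)(C(y)/R-C(x))\le-q\Gamma\le0$. ∎

Rearranging shows that (2) is equivalent to
$$\big(f(x)-f(z)\big)(qy-x)\le(1-q)\,y\left(f(z)-\frac{f(y)}R\right). \tag{3}$$
The left side of (3) can be positive only when $x$ lies strictly between $z$ and $qy$.

**Remark 2 (Counts versus flows).** Suppose that the service measured flows, with $qy\le z\le y$ on every road, and that all elasticities were at most $d$. Then (2) would hold with $R=q^{-d}$. It is immediate for $x\ge y$. For $x<y$ the worst case is $z=qy$, where the left side of (3) is non-positive and the right side is non-negative. So with flow measurements, the network never does worse than the worst single road.

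Counts behave differently. A small relative count error $\lambda$ shifts the inferred flow by a fraction of about $\lambda/(1+k)$, which varies between roads. A mildly congested road can then attract extra traffic onto a steep road in series with it. One value of $q$ must serve all elasticities at once, and this produces the threshold below.

## 4 Analysis: Total Travel Time under Inexact Counts

### 4.1 Undercounting

Define
$$L_d:=\begin{cases}\dfrac d{d+1},&1\le d\le8,\\[2ex]\dfrac{(1+\sqrt{d+1})^3}{8(d+1)},&d\ge8.\end{cases}$$

**Theorem 1 (Cost of undercounting).** Suppose that all delays are BPR functions of degree $d$, and let $\rho>1$. Every induced equilibrium with $s_e/\rho\le S_e\le s_e$ for all $e$ satisfies
$$C(y)\le\rho^{L_d}\,C(x).$$
For $d\le8$, the supremum of $C(y)/C(x)$ over all instances equals $\rho^{L_d}$ for every $\rho$. For $d>8$, every smaller exponent fails for all $\rho$ sufficiently close to $1$. Both lower bounds hold even when $S=s/\rho$.

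The upper bound is proved in Appendix A, and the lower bounds in Sections 5.1 and 5.2.

With $D=\sqrt{d+1}$, we have for $d>8$
$$L_d-\frac d{d+1}=\frac{(D+1)(D-3)^2}{8D^2}>0.$$
The single-road bound of Remark 1 therefore extends to all networks if and only if $d\le8$. The single-road exponent is always below $1$, whereas $L_d\sim\sqrt d/8$.

### 4.2 Overcounting

Define
$$\mu_d:=\min_{r>0}\,(1+r^2)\Big(1+\frac{\sqrt d}r\Big),\qquad L_d^+:=\frac d{4\mu_d}.$$

**Theorem 2 (Cost of overcounting).** Suppose that all delays are BPR functions of degree $d$.

(a) There is $\rho_d>1$ such that, for $1<\rho\le\rho_d$, every induced equilibrium with $s_e/\rho\le S_e\le\rho s_e$ satisfies $C(y)\le\rho^{L_d}C(x)$. One can take $\rho_4=7/6$.

(b) Over all instances and induced equilibria with $s_e\le S_e\le\rho s_e$, the supremum of $C(y)/C(x)$ is $\rho^{L_d^++o(1)}$ as $\rho\downarrow1$.

The proof is in Appendix B and Section 5.2. For $d=4$ the minimizer solves $r^3+r^2=1$, which gives $L_4^+\approx0.1745$.

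### 4.3 Arbitrary Errors and Laplace Noise

Additive noise can cause unbounded relative errors on nearly empty roads. The next result covers this case. Let $K_d:=1+\sqrt{2+d/4}$.

**Theorem 3 (Arbitrary count errors).** Suppose that all delay functions have elasticity at most $d$. For every feasible flow $y$ and every report $S$,
$$\Big(\sqrt{C(y)}-\sqrt{C(x)}\Big)^2\le K_d^2\Big(\sigma(y,S)+\sum_eh_e^2\Big),\qquad h_e:=\big|\sqrt{S_e}-\sqrt{s_e}\big|.$$
On any road with a BPR delay, $h_e$ may be replaced by $|S_e-s_e|/\sqrt{\kappa_e}$.

The proof is in Appendix C. At an induced equilibrium, the change in $\sqrt C$ is thus at most $K_d$ times the unnormalized Hellinger distance between reported and true counts. The order $\sqrt d$ is necessary: letting $\rho\downarrow1$ in the examples for Theorem 1 shows that any valid constant is at least $L_d$.

**Theorem 4 (Cost of Laplace noise).** Suppose that all delays are BPR functions of degree $d$. Let $\Delta$ be the total demand and $\bar F:=\max_eF_e(\Delta)$.

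(a) Under fixed noise,
$$\mathbb E\Big(\sqrt{C(y)}-\sqrt{C(x)}\Big)^2\le K_d^2\sum_e\min\Big\{\frac1\epsilon,\frac2{\epsilon^2\kappa_e}\Big\}.$$

(b) Under refreshed noise,
$$\Big(\sqrt{C(y)}-\sqrt{C(x)}\Big)^2\le K_d^2\,\frac m\epsilon\big(2+\ln(1+\epsilon\bar F)\big).$$

(c) For every $N\ge1/\epsilon$, there is an instance of degree $4$ with six roads, all of size at least $N$, and with $6N\le C(x)\le7N$, such that:

- under fixed noise, $\mathbb E|C(y)-C(x)|\le81/\epsilon$;
- under refreshed noise, every equilibrium has $C(y)-C(x)\ge\frac1{50}\sqrt{N/\epsilon}$.

Parts (a) and (b) are proved in Appendix D, and part (c) in Section 5.3. In that instance $\epsilon\bar F$ is polynomially bounded in $\epsilon N$. The overhead bound from (b) is therefore tight there up to a factor $O(\sqrt{\ln(2\epsilon N)})$.

### 4.4 Discussion

Consider degree $4$, with participation known to lie between 40 and 44 percent, so that $\rho=1.1$. Dividing the counts by $0.44$ raises total travel time by at most 8 percent on any network. The leading term of the general bound [2] is 56 percent for the same data. Dividing by the geometric mean of the two rates costs at most 4 percent, by Theorem 2(a). For sufficiently narrow ranges, Theorem 2(b) shows that dividing by the smallest rate gives a better guarantee still.

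Fixed noise is a benchmark and is not a private mechanism for repeated releases, since reusing $Z$ reveals changes in the counts. The protocol of [1] redraws its noise in each round. Theorem 4(c) shows what this can cost when rounds are short relative to the response of traffic. The relative overhead can be of order $(\epsilon N)^{-1/2}$, although the relative noise on the congested roads is of order $(\epsilon N)^{-1}$.

## 5 Worst-Case Networks

### 5.1 One Congested Road

Take two parallel roads with $f_1(\xi)=a+\xi^d$ and $f_2\equiv a+1$. Let the demand be $r=F_1^{-1}(\rho(1+a))>1$. The Wardrop equilibrium is $x=(1,r-1)$, with $C(x)=r(1+a)$.

For $y=(r,0)$ and $S=s/\rho$, both roads display $1+a$. So $(y,S)$ is an induced equilibrium, and $C(y)/C(x)=\rho/r$. As $a\to0$ we have $r\to\rho^{1/(d+1)}$. This proves the lower bound in Theorem 1 for $d\le8$.

### 5.2 Two Congested Roads

**Lemma 2.** Let $\beta,L>0$. For $i=1,2$, let $k_i\in(0,d]$, $\eta_i\in\mathbb R$ and $g_i:=\eta_i/(1+k_i)$. Suppose that
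$$|g_2|<\frac1\beta<|g_1|,\qquad\frac{k_i}{4\beta}(1+\beta g_i)^2=L\quad(i=1,2).$$
Then for every $L'<L$ and all sufficiently small $\lambda>0$, some BPR instance of degree $d$ has an induced equilibrium with $C(y)>\mathrm e^{L'\lambda}C(x)$. Two of its roads have $S_i=\mathrm e^{-\eta_i\lambda}s_i$, and all other roads have constant delay.

*Proof.* Put $u_i:=(1/\beta+g_i)/2\neq0$. The numbers
$$k_iu_i(u_i-g_i)=\tfrac14k_i(\beta^{-2}-g_i^2)$$
are negative for $i=1$ and positive for $i=2$. Choose $n_1,n_2>0$ with sum $1$ so that
$$J:=\sum_in_ik_iu_i(u_i-g_i)=0.$$
Since $k_iu_i-\beta k_iu_i(u_i-g_i)=\beta k_iu_i^2=L$, we get $\sum_in_ik_iu_i=L$.

Shift a little weight from $n_2$ to $n_1$. Then decrease the $k_i$ very slightly, keeping $u_i,\eta_i$ fixed and updating $g_i$. This gives
$$J<0,\qquad\sum_in_ik_iu_i>L',\qquad k_i<d.$$
Let $x_i:=1/|u_i|$ and give road $i$ the delay
$$f_i(\xi)=\frac{n_i}{x_i}\Big(1-\frac{k_i}d+\frac{k_i}d\Big(\frac\xi{x_i}\Big)^d\Big).$$
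At flow $x_i$, this road has count $n_i$ and elasticity $k_i$.

Join an origin to a destination by two internally disjoint routes $P$ and $Q$, each starting with a constant road. Place road $i$ on $Q$ if $u_i>0$, and on $P$ otherwise. Choose the constants so that the routes take equal time at the flows $x_i$.

Send a demand $\lambda$ along $P$. Add a demand between the endpoints of each road $i$ to bring its flow to $x_i$. These added demands have no alternative route. The result is a Wardrop equilibrium with $C(x)=1+O(\lambda)$.

Obtain $y$ by moving the demand $\lambda$ to $Q$, so that $y_i=x_i(1+u_i\lambda)$. With the stated reports, Remark 1 gives
$$\ln(z_i/x_i)=(u_i-g_i)\lambda+O(\lambda^2).$$
The displayed time of $Q$ minus that of $P$ is therefore $J\lambda+O(\lambda^2)<0$, so $(y,S)$ is an induced equilibrium. Finally, $\Gamma=0$, and hence
$$C(y)-C(x)=\sum_iy_i\big(f_i(y_i)-f_i(x_i)\big)=\lambda\sum_in_ik_iu_i+O(\lambda^2).\qquad∎$$

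**Theorem 1 for $d>8$.** With $D=\sqrt{d+1}>3$, take
$$\beta=\frac{2D^2}{D-1},\qquad k_1=\frac{D+1}{D-1},\qquad k_2=d,\qquad\eta_1=\eta_2=1.$$
Then $\beta g_1=D>1$ and $\beta g_2=2/(D-1)<1$. Substitution gives $L=L_d$ for both roads.

**Theorem 2(b).** The function minimized in the definition of $\mu_d$ is increasing on $[1,\infty)$, with positive derivative at $1$. So it has a minimizer $r_*<1$. Take $\beta=\mu_d$, $(k_1,\eta_1)=(r_*^2,-1)$ and $(k_2,\eta_2)=(d,0)$. Then $\beta g_1=-1-\sqrt d/r_*$ and $g_2=0$, so Lemma 2 applies with $L=L_d^+$.

### 5.3 Refreshed Noise

We prove Theorem 4(c). Let $\gamma:=1/(9\sqrt{\epsilon N})\le1/9$, and take the following roads.

| Road | Delay |
|---|---|
| $A=(o,v_A)$ and $B=(o,v_B)$ | $\gamma^{-1}\big(1+(\xi/(\gamma N))^4\big)$ |
| road $0=(v_A,t_1)$ | $1+(\xi/N)^4$ |
| $(v_B,t_1)$ | $2$ |
| $(v_A,t_2)$ and $(v_B,t_2)$ | $1$ |

The demands are $\gamma N$ from $o$ to each of $t_1,t_2$, and $N$ from $v_A$ to $t_1$. Sending the $o$–$t_1$ demand through $B$ and the $o$–$t_2$ demand through $A$ is a Wardrop equilibrium, with $C(x)=(6+3\gamma)N$.

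The three non-constant roads have size $N$. Under fixed noise, part (a) gives $\mathbb EX^2\le45/(\epsilon^2N)$ for $X=\sqrt{C(y)}-\sqrt{C(x)}$. Thus
$$\mathbb E|C(y)-C(x)|\le2\sqrt{7N}\,\mathbb E|X|+\mathbb EX^2\le81/\epsilon.$$

Under refreshed noise, let $\pi_i$ be the fraction of the $o$–$t_i$ demand that uses $A$. We claim that $\pi_1\ge1/22$.

*Case 1: $y_A>y_B$.* Then $\pi_1+\pi_2>1$. On the event $Z_A>0\ge Z_B$, road $A$ displays a strictly longer time than $B$. So $\pi_2\le3/4$ and $\pi_1>1/4$.

*Case 2: $y_A\le y_B$.* Then $s_A\le s_B$ and $2N\le s_B\le34N$. Counts in $[2N,35N]$ correspond to flows $\gamma N\zeta$ with $1\le\zeta\le3$, and there
$$\tau_B'=\frac1{\gamma N}\cdot\frac{4\zeta^3}{1+5\zeta^4}\ge\frac2{9\gamma N}.$$
The event $\{Z_A\le0,\ Z_0\le0,\ Z_B\ge1/\epsilon\}$ has probability $1/(8\mathrm e)>1/22$. On this event, $B$ displays at least $2/(9\gamma\epsilon N)=18\gamma$ more than $A$. Road $0$ displays at most $1+(1+\gamma)^4\le2+15\gamma$. So the whole $o$–$t_1$ demand chooses $A$, which proves the claim.

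By convexity, $F_A(y_A)+F_B(y_B)\ge4N$ and $F_0(y_0)\ge2N+6\gamma\pi_1N$. The total count on the constant roads falls by $2\gamma\pi_1N$. Hence
$$C(y)-C(x)\ge4\gamma\pi_1N\ge\tfrac2{99}\sqrt{N/\epsilon}\ge\tfrac1{50}\sqrt{N/\epsilon}.\qquad∎$$

## 6 Conclusion

When all drivers respond to one inexact report of traffic counts, the loss in total travel time is linear in small errors. For undercounting with BPR delays we found the optimal exponent, which agrees with that of a single road exactly up to degree $8$.

Three directions remain open. The first is the exact worst case for large errors when $d>8$ or when overcounting is allowed. The second is whether the logarithm in Theorem 4(b) is needed. The third is dynamic: our results concern steady states, and it would be useful to know whether a private mechanism can track changing traffic while keeping the linear overhead of fixed noise.

## Appendix A: Proof of the Upper Bound in Theorem 1

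The following lemma reduces (2), for errors of any size, to a condition on elasticities.

**Lemma 3.** Let $f$ be a BPR function of degree $d$. Let $\lambda\ge0$ and $0<\Lambda\le dw$, and suppose that
$$k\Big(w+\frac\lambda{1+k}\Big)^2\le4w\Lambda\qquad\text{for all }k\in[0,d]. \tag{4}$$
If $\mathrm e^{-\lambda}F(y)\le F(z)\le F(y)$, then (2) holds for all $x\ge0$, with $q=\mathrm e^{-w}$ and $R=\mathrm e^\Lambda$.

Inequality (2) is immediate if $f$ is constant, or if $y=0$, which forces $z=0$. Otherwise, rescale flow and time so that $y=1$ and $f(z)=1$. Write $z=\mathrm e^{-v}$ with $v\ge0$.

The function $u\mapsto\ln f(\mathrm e^{-u})$ is convex, with slopes in $[-d,0]$. If $v>0$, define $k\in[0,d]$ by $f(1)=\mathrm e^{kv}$. If $v=0$, let $k$ be the elasticity at $1$. The hypothesis on counts gives $(1+k)v\le\lambda$. So (4) implies $k(w+v)^2\le4w\Lambda$, which is equivalent to
$$\frac{k(w-v)^2}{4w}\le\Lambda-kv. \tag{5}$$
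By (3), we must show that
$$\big(f(x)-1\big)\frac{q-x}{1-q}\le1-\mathrm e^{kv-\Lambda}. \tag{6}$$
The right side is non-negative by (5). The left side can be positive only in two cases:

- Case 1: $q<x<z$.
- Case 2: $z<x<q$.

### A.1 Proving Lemma 3 in Case 1

Write $x=\mathrm e^{-u}$ with $v<u<w$. A convex function lies above its tangents and above the extensions of its chords. Hence $f(x)\ge\mathrm e^{-k(u-v)}$. Convexity of the exponential gives
$$\frac{x-q}{1-q}\le\frac{w-u}w.$$
Also, $\theta(1-\mathrm e^{-t})\le1-\mathrm e^{-\theta t}$ for $\theta\in[0,1]$ and $t\ge0$. The left side of (6) is therefore at most
$$1-\exp\Big(-\frac{k(u-v)(w-u)}w\Big)\le1-\exp\Big(-\frac{k(w-v)^2}{4w}\Big).$$
Now (5) gives (6).

### A.2 Proving Lemma 3 in Case 2

Here $v>w$. Convexity of $f$ gives $f(x)-1\le(f(q)-1)(x-z)/(q-z)$. Convexity of the exponential gives $(q-z)/(1-q)\le(v-w)/w$. Since $(x-z)(q-x)\le(q-z)^2/4$, we obtain
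$$\big(f(x)-1\big)\frac{q-x}{1-q}\le\big(f(q)-1\big)\frac{v-w}{4w}. \tag{7}$$

Let $M(t):=\int_0^1\mathrm e^{t\xi}\,d\xi$, so that $tM(t)=\mathrm e^t-1$. This function is increasing. By Chebyshev's integral inequality for monotone functions, $M(t+t')\ge M(t)M(t')$ when $tt'\ge0$, and the reverse inequality holds when $tt'\le0$. Thus
$$\begin{aligned}
f(q)-1&\overset{(a)}=(\mathrm e^{kv}-1)\frac{q^d-z^d}{1-z^d}
=k(v-w)\,M(kv)\,\frac{M(dv-dw)}{M(dv)}\\
&\overset{(b)}\le k(v-w)\frac{M(kv)}{M(dw)}
\overset{(c)}\le k(v-w)\frac{M(kv)}{M(\Lambda)}
\overset{(d)}\le k(v-w)\,M(kv-\Lambda).
\end{aligned}$$
Step (a) uses the BPR form, (b) is Chebyshev's inequality, and (c) uses $\Lambda\le dw$. Step (d) is the reverse inequality, applied to $\Lambda$ and $kv-\Lambda\le0$.

Substituting in (7) and using (5), the left side of (6) is at most
$$(\Lambda-kv)M(kv-\Lambda)=1-\mathrm e^{kv-\Lambda}.$$
This proves Lemma 3. ∎

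### A.3 Choosing the Parameters

Let $D=\sqrt{d+1}$. Put $\beta=d+1$ if $d\le8$, and $\beta=2D^2/(D-1)$ if $d>8$. Take
$$\lambda=\ln\rho,\qquad w=\lambda/\beta,\qquad\Lambda=L_d\lambda.$$
With $r=\sqrt k$ and $c=2\sqrt{\beta L_d}$, condition (4) becomes
$$\phi(r):=r^3-cr^2+(1+\beta)r-c\le0\qquad\text{for }0\le r\le\sqrt d.$$
The condition $\Lambda\le dw$ becomes $\beta L_d\le d$.

If $d\le8$, then $\beta L_d=d$ and
$$\phi(r)=(r-\sqrt d)(r^2-\sqrt d\,r+2).$$
The quadratic factor has discriminant $d-8\le0$, so both conditions hold.

If $d>8$, put $t=(D+1)/\sqrt d$. Direct substitution gives $c=t^2\sqrt d=2t+\sqrt d$ and $1+\beta=t^2+2t\sqrt d$. Hence
$$\phi(r)=(r-\sqrt d)(r-t)^2\le0\qquad\text{for }r\le\sqrt d.$$
Moreover, $\beta L_d/d=(D+1)^2/(4(D-1)^2)\le1$, because $D>3$.

In both cases Lemma 3 applies to every road, and Lemma 1 gives $C(y)\le\rho^{L_d}C(x)$. ∎

## Appendix B: Proof of the Upper Bounds in Theorem 2

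**Lemma 4.** Let $f$ be a BPR function of degree $d$, let $\lambda,w>0$, and let $dw/4\le\Lambda\le dw$. Put $w':=w\,\mathrm e^{-(d+1)\lambda-w-\Lambda}$, and suppose that
$$k\Big(\frac\lambda{1+k}-w'\Big)_+^2\le4w'\Lambda\qquad\text{for all }k\in[0,d]. \tag{8}$$
If $F(y)\le F(z)\le\mathrm e^\lambda F(y)$, then (2) holds for all $x\ge0$, with $q=\mathrm e^{-w}$ and $R=\mathrm e^\Lambda$.

*Proof.* If $x\le y$, replacing $z$ by $y$ does not increase the right side of (2), and Lemma 3 applies with $\lambda=0$. If $x\ge z$, the left side of (2) is non-positive and the right side is non-negative.

Otherwise $0<y<x<z$. Rescale so that $y=1$ and $f(\xi)=1+(k/d)(\xi^d-1)$, with $k\in[0,d]$. Write $x=\mathrm e^u$ and $z=\mathrm e^v$. The weighted AM–GM inequality gives $f(z)\ge\mathrm e^{kv}$, so $v\le\lambda/(1+k)$. Inequality (2) reads
$$\big(f(z)-f(x)\big)(x-1)\le(1-\mathrm e^{-w})\big(f(x)-\mathrm e^{-\Lambda}\big).$$
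The left side is at most $\mathrm e^{(d+1)\lambda}k(v-u)u$. The right side is at least $w\,\mathrm e^{-w-\Lambda}(ku+\Lambda)$. It therefore suffices that $ku(v-w'-u)\le w'\Lambda$. This follows from (8), since $u(v-w'-u)\le(v-w')_+^2/4$. ∎

**Part (a).** Use the parameters of Appendix A.3. Lemma 3 covers the undercounted roads, and (4) implies $dw/4\le\Lambda$. With $\omega=w'/\lambda$, condition (8) reads
$$k\Big(\frac1{1+k}-\omega\Big)_+^2\le4\omega L_d.$$
At $\omega=1/\beta$ this holds strictly on all of $[0,d]$, by (4). Since $\omega\to1/\beta$ as $\lambda\to0$, compactness gives (8) for all small $\lambda$. Lemmas 4 and 1 then give the bound.

For $d=4$ we have $\omega=\rho^{-6}/5$. The left side is at most $k/(1+k)^2\le1/4$. The right side is $\frac{16}{25}\rho^{-6}$, which exceeds $1/4$ for $\rho\le7/6$.

**Part (b).** Fix $L'\in(L_d^+,4L_d^+]$, and take $\lambda=\ln\rho$, $w=\lambda/\mu_d$ and $\Lambda=L'\lambda$. Then $dw/4\le\Lambda\le dw$. The definition of $\mu_d$ gives $\mu_d/(1+k)-1\le\sqrt{d/k}$ for $k>0$. Hence, on $[0,d]$,
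$$k\Big(\frac1{1+k}-\frac1{\mu_d}\Big)_+^2\le\frac d{\mu_d^2}<\frac{4L'}{\mu_d}.$$
As before, (8) holds for all small $\lambda$, so $C(y)\le\rho^{L'}C(x)$. Since $L'$ can be arbitrarily close to $L_d^+$, the claim follows. ∎

## Appendix C: Proof of Theorem 3

### C.1 Two Properties of the Error

We first show that either choice of $h$ satisfies
$$\big(f(y)-f(z)\big)(y-z)\le h^2,\qquad y\Big(\sqrt{f(y)}-\sqrt{f(z)}\Big)^2\le h^2. \tag{9}$$

For $h=|\sqrt S-\sqrt s|$, the two sides of the first inequality differ by $(\sqrt{yf(z)}-\sqrt{zf(y)})^2$. The second holds because $yf(z)$ lies between $s$ and $S$.

Now let $f(\xi)=a+b\xi^d$ and $h=|S-s|/\sqrt\kappa$. The case $b=0$ is trivial. Otherwise let $\xi_0=(a/b)^{1/d}$, so that $\kappa=a\xi_0$. We have $F'\ge a$. The inequality $d\zeta^{d-1}\le1+(d-1)\zeta^d$, with $\zeta=\xi/\xi_0$, gives $f'/F'\le1/\xi_0$. Hence
$$|y-z|\le|S-s|/a,\qquad|f(y)-f(z)|\le|S-s|/\xi_0.$$
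Their product gives the first inequality in (9).

If $s\ge\kappa$, the second follows from $(\sqrt S-\sqrt s)^2\le(S-s)^2/s$. If $s<\kappa$, then $y<\xi_0$, so its left side is at most $\xi_0(f(y)-f(z))^2/(4a)\le h^2$.

### C.2 Comparing the Two Flows

Put $H^2:=\sigma(y,S)+\sum_eh_e^2$. Let $p_e$ be the median of $x_e,y_e,z_e$.

If $p=x$, then $(f(x)-f(z))(y-x)\le h^2$, by monotonicity and (9). If $p\ne x$, then
$$0\le\big(f(p)-f(x)\big)(y-x)\le\big(f(z)-f(x)\big)(y-x).$$
Combining these with (1) gives
$$0\le\sum_e\big(f_e(p_e)-f_e(x_e)\big)(y_e-x_e)\le H^2-\Gamma. \tag{10}$$

For one road, define
$$T:=\frac{|\sqrt{f(p)}-\sqrt{f(x)}|}{\sqrt{f(p)}+\sqrt{f(x)}}=\tanh\Big(\frac14\Big|\ln\frac{f(p)}{f(x)}\Big|\Big)\le1.$$
The point $p$ lies between $x$ and $y$. If both are positive, the elasticity bound gives $T\le\frac d4|\ln(y/x)|$. Hence $\min(x,y)\,T\le\frac d4|y-x|$, and this also holds when one of them is zero.

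Since $y\le|y-x|+\min(x,y)$, we get $yT\le(1+d/4)|y-x|$. Multiplying by $|f(p)-f(x)|$ yields
$$y\Big(\sqrt{f(p)}-\sqrt{f(x)}\Big)^2\le\Big(1+\frac d4\Big)\big(f(p)-f(x)\big)(y-x). \tag{11}$$

Consider the three vectors with entries $\sqrt{y_ef_e(y_e)}$, $\sqrt{y_ef_e(p_e)}$ and $\sqrt{y_ef_e(x_e)}$. The first has Euclidean norm $\sqrt{C(y)}$, and the third has norm $\sqrt{C(x)+\Gamma}$.

The first two are within distance $H$ by (9), because $p_e$ lies between $y_e$ and $z_e$. The last two are within distance $\sqrt{(1+d/4)(H^2-\Gamma)}$, by (10) and (11). Therefore
$$\Big|\sqrt{C(y)}-\sqrt{C(x)}\Big|\le H+\sqrt{(1+d/4)(H^2-\Gamma)}+\sqrt\Gamma\le K_dH,$$
where the last step is the Cauchy–Schwarz inequality. ∎

## Appendix D: Proof of Theorem 4(a) and (b)

Since $|S_e-s_e|\le|Z_e|$, the two choices of $h_e^2$ are at most $|Z_e|$ and $Z_e^2/\kappa_e$. These have means $1/\epsilon$ and $2/(\epsilon^2\kappa_e)$. Under fixed noise $\sigma(y,S)=0$, so Theorem 3 gives (a).

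Under refreshed noise, $Y=Y(Z)$ minimizes displayed travel time and $\mathbb EY=y$. Hence
$$\mathbb E\,\sigma(y,S)=\sum_e\mathbb E\Big[\big(f_e(z_e)-f_e(y_e)\big)(y_e-Y_e)\Big].$$
A road with $y=0$ has $Y=0$ almost surely and contributes nothing. On any other road, $yf(z)$ lies between $s$ and $S$. So for every $\ell\ge0$,
$$y\big(f(z)-f(y)\big)\le Z_+,\qquad y\big(f(y)-f(z)\big)\le\ell+s\,\mathbf 1[Z<-\ell].$$

Multiply the second inequality by $Y/y$, add the first, and take expectations. We have $\mathbb E[Y/y]=1$ and $sY/y=f(y)Y\le\bar F$. The road therefore contributes at most
$$\frac1{2\epsilon}+\ell+\frac{\bar F}2\,\mathrm e^{-\epsilon\ell}.$$
Taking $\ell=\ln(1+\epsilon\bar F)/\epsilon$ gives
$$\mathbb E\,\sigma(y,S)\le\frac m\epsilon\big(1+\ln(1+\epsilon\bar F)\big).$$
Finally, apply Theorem 3 for each $Z$ and take expectations, using $\mathbb E\sum_eh_e^2\le m/\epsilon$. This proves (b). ∎
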